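# Coordinatewise MMSE Estimation: A Prior-Free Risk Analysis

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines the designs for which the coordinate minimization algorithm of Pang and Shen approximates the minimum mean square error (MMSE) estimator under all independent priors at once. Let $R$ be the Gram matrix of the normalized columns. The excess mean square error of the fixed points of the algorithm, measured in noise units, is bounded uniformly over priors if and only if $\lambda_{\min}(R)>1/2$. In that case the worst excess has the exact order $\sum_i(\sum_{j\ne i}R_{ij}^2)^2$, with constants depending only on the extreme eigenvalues of $R$. No assumption is made on the support, moments or shape of the priors, and the associated variational model may have many local minima.

Below the threshold, a Bernoulli-uniform prior can trap the algorithm far from the truth even when all correlations tend to zero. We give a warm start that restores the optimal order for every design of full column rank.

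**Keywords:** minimum mean square error, coordinate minimization, mean-field approximation, excess risk, nonconvex optimization

## 1 Introduction

We study the statistical accuracy of coordinatewise Bayesian estimation in the model
$$z=Ax+\varepsilon. \tag{1.1}$$
Here $A\in\mathbb R^{n\times p}$ has nonzero columns $a_i$, the noise is $\mathcal N(0,\sigma^2I)$, and the coordinates $x_i\sim\mu_i$ are independent of each other and of the noise. After replacing $a_i,x_i,z$ by $a_i/\|a_i\|,\ \|a_i\|x_i/\sigma,\ z/\sigma$, we assume throughout that
$$\|a_1\|=\dots=\|a_p\|=\sigma=1 .$$
A statement that is uniform over priors is then also uniform over noise levels and column lengths.

Pang and Shen [17] approximate the MMSE estimator $\bar x=\mathbb E(x\mid z)$ by cycling through the updates
$$m_i\leftarrow S_i\Big(a_i^{T}\big(z-\sum_{j\ne i}a_jm_j\big)\Big), \tag{1.2}$$
where $S_i$ is the univariate MMSE estimator for $\mu_i$. They call the fixed points *coordinatewise MMSE (CMMSE) estimates*, and they prove convergence to one of them under mild conditions on the prior. They also observe that for orthogonal columns the limit is $\bar x$, whatever the prior. We ask how much of this prior-free exactness survives when the columns are correlated:

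*For which designs is every CMMSE estimate close to the MMSE estimator under every prior, and how close is it?*

A contraction argument cannot answer this. Consider the Bernoulli-uniform prior of [17],
$$p_0\,\delta_0+(1-p_0)\,\mathrm{Unif}\big([-U,-L]\cup[L,U]\big). \tag{1.3}$$
For large $L$, its estimator $S_i$ has slope of order $L^2$ near the threshold. Consequently every non-orthogonal design has priors for which the variational model behind (1.2) is nonconvex.

The answer involves the extreme eigenvalues $\lambda\le\Lambda$ of $R=A^TA$ and the quantities
$$\rho_i=\sum_{j\ne i}R_{ij}^2,\qquad \Theta=\sum_{i=1}^p\rho_i^2 .$$
Let $\mathcal F(z)$ be the set of CMMSE estimates. We prove
$$\mathcal E(A):=\sup_{\mu_1,\dots,\mu_p}\ \mathbb E\sup_{m\in\mathcal F(z)}\|m-\bar x\|^2\quad
\begin{cases}\asymp\Theta,&\lambda>1/2,\\ =\infty,&\lambda\le1/2,\end{cases} \tag{1.4}$$
with constants depending only on $\lambda$ and $\Lambda$. (When $\lambda=0$ we restrict to bounded priors, so that $\bar x$ exists.) For any estimator $m(z)$, the quantity $\mathbb E\|m-\bar x\|^2$ is the amount by which its mean square error exceeds the minimum.

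The iteration (1.2) is coordinate ascent for the naive mean-field approximation of the posterior; see [4], and [7] for its formulation as penalized regression. The leading-order accuracy of that approximation is known for bounded priors [13, 14] and for log-concave posteriors [8]. It fails for Gaussian designs with $p$ proportional to $n$ [18].

The closest result to ours is due to Lee, Deb and Mukherjee [10, Proposition 2.4], building on [11]. In our units, they assume a prior on $[-U,U]$ and the high-temperature condition $U^2\|R-I\|_{\ell_4\to\ell_4}\le1-c$, under which the fixed point is unique. They obtain $\|m-\bar x\|^2\lesssim U^8p\max_i\rho_i^2$. Thus the fourth order in the correlations already appears in their work, and it also governs the empirical Bayes transition found in [9]. Their bound holds for every $z$, whereas ours is an average under (1.1). In exchange, we remove the support condition, the high-temperature condition and all dependence on the signal strength. We also replace $p\max_i\rho_i^2$ by $\Theta$, and show that $\Theta$ is the correct order for each design.

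Bounds for all stationary points of nonconvex regression are proved in [12] when the curvature of the loss dominates the concavity of the penalty. They concern the distance to the truth, which can be much larger than the distance to $\bar x$. The factor two behind the threshold in (1.4) is related to the one that appears for projections onto nonconvex sets [16].

In summary, we find the exact threshold and the exact order of the prior-free excess risk. We also show that a warm start attains the same order for all $\lambda>0$. Some rank condition is necessary: when $\lambda=0$, and in particular when $p>n$, no prior-free bound holds even for global minimizers of the variational model.

Section 2 collects univariate estimates that hold for every prior. Section 3 states the main theorems and gives two examples. The proofs are in section 4, and section 5 concludes.

## 2 The univariate MMSE estimator under an arbitrary prior

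In this section $y=x+w$, where $x\sim\mu$ and $w\sim\mathcal N(0,1)$ are independent and $\mu$ is any probability measure on $\mathbb R$. Put
$$\Phi(u)=\log\int e^{us-s^2/2}\mu(ds),\qquad q_u(ds)=e^{us-s^2/2-\Phi(u)}\mu(ds).$$
Then $q_u$ is the posterior given $y=u$, and $S=\Phi'$ is the MMSE estimator. The derivative $S^{(j)}(u)$ is the $(j+1)$-th cumulant of $q_u$, so $S$ is nondecreasing. Define
$$G(u,t)=\Phi(u+t)-\Phi(u)-tS(u)=\int_0^t\big(S(u+s)-S(u)\big)\,ds\ \ge0 .$$

### 2.1 Average curvature and a random envelope

Although $\sup S'$ is unbounded over priors, the curvature of $\Phi$ around a typical observation is at most one on average, at every scale.

**Lemma 2.1.** *For every $t\in\mathbb R$, $\ \mathbb E\,G(y,t)\le t^2/2$.*

*Proof.* The density of $y$ is $f(u)=(2\pi)^{-1/2}e^{\Phi(u)-u^2/2}$. Hence
$$G(y,t)=\log\frac{f(y+t)}{f(y)}+t\,\mathbb E(w\mid y)+\frac{t^2}{2}.$$
Use $\log a\le a-1$ and $\mathbb E[f(y+t)/f(y)]=1$. □

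Fix $\alpha\in(0,1/2]$. In this section $C$ denotes absolute constants, and $K,K_1\ge1$ denote constants depending only on $\alpha$. Let
$$M=M(y)=1+\log\int e^{(s-y)^2/(2+4\alpha)}q_y(ds).$$
Then
$$M\ge1,\qquad \mathbb Ee^{M}=e\,\mathbb Ee^{w^2/(2+4\alpha)}\le K . \tag{2.1}$$
The next lemma is a variant of the posterior moment bounds used in empirical Bayes theory [6].

**Lemma 2.2.** *For all real $y,h,t$ and $j=1,2,3$,*
$$|S(y+t)-y|\le C(M+t^2)^{1/2},\qquad |S^{(j)}(y+t)|\le C(M+t^2)^{(j+1)/2}, \tag{2.2}$$
$$G(y+h,t)\le(\tfrac12+2\alpha)t^2+K(M+h^2). \tag{2.3}$$

*Proof.* Let $\Gamma(t)=\log\int e^{t(s-y)}q_y(ds)=\Phi(y+t)-\Phi(y)-ty$. Since $ta\le(\frac12+\alpha)t^2+a^2/(2+4\alpha)$, we have
$$\Gamma(t)\le M+(\tfrac12+\alpha)t^2 .$$
By convexity, $\Gamma(t)\ge-\Gamma(-t)\ge-M-t^2$. Using $ta\le a^2/8+2t^2$, we obtain
$$\int e^{(s-y)^2/8}q_{y+t}(ds)\le e^{2t^2-\Gamma(t)}\int e^{(s-y)^2/4}q_y(ds)\le e^{2M+3t^2}.$$
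Markov's inequality now gives $\int|s-y|^jq_{y+t}(ds)\le C(M+t^2)^{j/2}$ for $j\le4$. This implies (2.2). Finally,
$$G(y+h,t)=\Gamma(h+t)-\Gamma(h)-t\big(S(y+h)-y\big)\le(\tfrac12+\alpha)(h+t)^2+2M+h^2+C|t|(M+h^2)^{1/2},$$
and Young's inequality gives (2.3). □

### 2.2 Smooth majorants

We will evaluate $G$ and $S$ at a base point $y+h$, where $h$ is small but depends on all the data. We therefore majorize them by functions of $y$ alone, at a cost of order $h^4$.

Call a random function $X$, determined by $y$, *$K$-regular* if $X\in C^4(\mathbb R)$, $X(0)=X'(0)=0$, and
$$\sup_t|X^{(j)}(t)|\le KM^{1+j/2},\qquad j=0,2,4 .$$
Write $\psi(t)=t^2/(1+t^2)$.

**Proposition 2.1.** *There is $K=K(\alpha)$ such that, for every prior, there are $K$-regular functions $X^1,X^2$ satisfying, for all real $h,t$,*
$$G(y+h,t)\le(\tfrac12+3\alpha)t^2+X^1(t)+KMh^4,\qquad \mathbb EX^1(t)\le\alpha t^2, \tag{2.4}$$
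$$\big(S(y+h+t)-S(y+h)\big)^2\le Kt^2+X^2(t)+KMh^4,\qquad \mathbb EX^2(t)\le Kt^2 . \tag{2.5}$$

*Proof.* Using (2.2) for $|t|\le1$ and (2.3) for $|t|>1$, we find
$$G(y+h,t)\le(\tfrac12+2\alpha)t^2+K_1M\psi(t),\qquad |h|\le1. \tag{2.6}$$
We choose three constants, each depending only on $\alpha$.

* By (2.1), choose $M_0$ such that $\mathbb E[(K_1M+\frac12)\mathbb 1_{M>M_0}]\le\alpha$ for all priors.
* Choose $T$ such that $K_1M_0\le\alpha T^2$.
* Since $\partial_uG(u,t)=S(u+t)-S(u)-tS'(u)$, the bound on $S''$ in (2.2) gives $\theta\in(0,1]$ such that $G(y+h,t)\le G(y,t)+\alpha t^2$ whenever $M\le M_0$, $|t|\le2T$ and $|h|\le\theta$.

Let $\chi:\mathbb R\to[0,1]$ be smooth, equal to $1$ on $[-T,T]$, and supported in $[-2T,2T]$. Set
$$X^1(t)=\chi(t)\big(G(y,t)-t^2/2\big)\mathbb 1_{M\le M_0}+K_1M\psi(t)\mathbb 1_{M>M_0}.$$
This function is $K$-regular by (2.2). Lemma 2.1, the positivity of $G$ and the choice of $M_0$ give $\mathbb EX^1(t)\le\alpha t^2$.

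Suppose $|h|\le\theta$. If $M>M_0$, then (2.4) follows from (2.6). If $M\le M_0$, then $G(y+h,t)$ is at most $G(y,t)+\alpha t^2$ on $|t|\le2T$, and at most $(\frac12+3\alpha)t^2$ on $|t|\ge T$. Averaging these bounds with weights $\chi$ and $1-\chi$ gives (2.4). If $|h|>\theta$, use (2.3), $|X^1|\le KM$ and $M+h^2\le2\theta^{-4}Mh^4$, and enlarge $K$.

For (2.5), take $X^2(t)=CM\psi(\sqrt M\,t)$. It is $K$-regular, and its mean is at most $C\,\mathbb E(M^2)t^2$. By (2.2), the squared increment is always at most $C(M+h^2+t^2)$. This suffices when $|h|>1$ or $Mt^2>1$. In the remaining case it is at most $CM^2t^2\le2CM\psi(\sqrt M\,t)$. □

The following variant is needed only for the warm start.

**Proposition 2.2.** *Let $0<r\le1$. There are a $K$-regular $X^3$ with $\mathbb EX^3(t)\le Krt^2$, where $K$ does not depend on $r$, and a constant $K_r$ with the following property. For real $h,h',t$, let $t^c$ be the projection of $t$ onto $[h'-r,h'+r]$, and let $d=S(y+h+t^c)-S(y+h)$. Then*
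$$d^2\le\big(S(y+h+t)-S(y+h)\big)^2+K_rM(h^4+h'^4), \tag{2.7}$$
$$t^cd-G(y+h,t^c)\le\tfrac12td+rt^2+X^3(t)+K_rM(h^4+h'^4). \tag{2.8}$$

*Proof.* Take $X^3(t)=C\min\{rM^{3/2},M\}\psi(t)$.

Suppose $|h|\le1$ and $|h'|\le r$. Then $t^c$ lies between $0$ and $t$, and $|t^c|\le2r$. This gives (2.7), as well as $t^cd\le td$ and $(t^c)^2\le5\psi(t)$. The quantity $\frac12t^cd-G(y+h,t^c)$ is the error of the trapezoidal rule for the integral defining $G$. By (2.2) it is at most $CM^{3/2}|t^c|^3$. It is also at most $\frac12t^cd\le CM(t^c)^2$. It is therefore bounded by $X^3(t)$, and (2.8) follows.

Otherwise $h^4+h'^4\ge r^4$. Since $|t^c|\le|h'|+1$, (2.2) gives
$$d^2+t^cd\le C(M+h^2+h'^2)\le Cr^{-4}M(h^4+h'^4).$$
Both claims follow from this, $G\ge0$, and $\frac12td+rt^2+d^2/(16r)\ge0$. □

## 3 Accuracy of the CMMSE estimates

### 3.1 The main theorems and a warm start

Write $J=R-I$, $b=A^Tz$ and $S(u)=(S_i(u_i))_i$. A subscript $i$ on any object of section 2 refers to the prior $\mu_i$. The CMMSE estimates form the set
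$$\mathcal F(z)=\{m:\ m=S(b-Jm)\}.$$
With $\Phi_i^*$ the convex conjugate of $\Phi_i$, the objective of the variational model is
$$H(m)=\tfrac12\|z-Am\|^2+\sum_i\varphi_i(m_i),\qquad \varphi_i(s)=\Phi_i^*(s)-s^2/2. \tag{3.1}$$
On the range of $S_i$, the function $\varphi_i$ agrees up to a constant with the MMSE penalty of [5, 17]. Taking $u=s$ in the supremum defining $\Phi_i^*(s)$ shows that
$$\varphi_i(s)\ge\tfrac12\operatorname{dist}(s,\operatorname{supp}\mu_i)^2. \tag{3.2}$$
The update (1.2) gives the unique minimizer of $H$ in the $i$-th coordinate. Hence every global minimizer of $H$ lies in $\mathcal F(z)$. By (3.2) and lower semicontinuity, a minimizer exists if $\lambda>0$ or if the priors are bounded.

**Theorem 3.1.** *If $\lambda\le1/2$, then $\mathcal E(A)=\infty$. If $\lambda>1/2$, then*
$$c\,\Theta\le\mathcal E(A)\le C\,\Theta,$$
*where $c,C>0$ depend only on $\lambda$ and $\Lambda$.*

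For $0<\lambda\le1/2$, the poor fixed points can be avoided. Let $x^{\rm LS}=R^{-1}b$ be the least squares estimate, and let $P_i$ be the projection onto $[x_i^{\rm LS}-r,\ x_i^{\rm LS}+r]$.

**Algorithm 1** (coordinate minimization with a warm start).

1. Starting from $S(x^{\rm LS})$, cycle through the clipped updates $m_i\leftarrow S_i\big(P_i(b_i-(Jm)_i)\big)$. Let $m^0$ be an accumulation point of the successive sweeps.
2. Starting from $m^0$, cycle through (1.2). Return an accumulation point of the successive sweeps.

Both stages minimize $H$ exactly in each coordinate. The first does so over the box $\prod_iS_i([x_i^{\rm LS}-r,x_i^{\rm LS}+r])$. In both stages the iterates stay in a compact subset of $\prod_iS_i(\mathbb R)$, on which $H$ is continuous. A sweep is a continuous map that strictly lowers $H$ unless no coordinate moves. Therefore $m^0$ is fixed by all clipped updates, and the output $m$ satisfies
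$$m\in\mathcal F(z),\qquad H(m)\le H(m^0). \tag{3.3}$$

**Theorem 3.2.** *Let $\lambda>0$. There are $r,C>0$, depending only on $\lambda$ and $\Lambda$, such that for all priors*
$$\mathbb E\sup_m\|m-\bar x\|^2\le C\,\Theta .$$
*The supremum is over all $m$ satisfying (3.3) for some fixed point $m^0$ of the clipped updates. It includes all outputs of Algorithm 1 and all global minimizers of $H$.*

*If $\lambda=0$, the excess risk of global minimizers of $H$ is unbounded over priors.*

The order $\Theta$ cannot be improved by choosing the best fixed point. For Gaussian priors the algorithm is exact [17], so a lower bound has to specify the prior.

**Theorem 3.3.** *Let $\lambda>0$ and $\mu_1=\dots=\mu_p=\mu$. Then*
$$\mathbb E\inf_{m\in\mathcal F(z)}\|m-\bar x\|^2\ge c\,\Theta$$
*in each of the following cases, where $c,c'>0$ depend only on $\mu,\lambda,\Lambda$:*

1. *$\mu$ is the standard exponential distribution;*
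2. *$\mu$ has compact support and is not a point mass, and $\max_i\rho_i\le c'$.*

The second case includes every Bernoulli-uniform prior with $p_0<1$. For these priors one also wants the posterior probabilities of the events $x_i=0$. They are approximated to the same order.

**Corollary 3.1.** *Let $\pi_i$ be the law of $x_i$ given $z$, and put $u=b-Jm$. The upper bounds in Theorems 3.1 and 3.2 remain true with $\|m-\bar x\|^2$ replaced by $\sum_i d_{\rm TV}(\pi_i,q_{i,u_i})^2$.*

The proofs of the finite bounds use only $\lambda I\preceq R\preceq\Lambda I$. The constants are therefore uniform over all designs whose spectrum lies in a given admissible interval.

### 3.2 Examples

**Example 1. *Gaussian designs.*** Normalize the columns of a matrix with i.i.d. standard Gaussian entries, and let $p\to\infty$ with $p/n\to\phi<1$. In probability, $\lambda$ and $\Lambda$ tend to $(1\mp\sqrt\phi)^2$ (see [2] for $\phi>0$), and $\Theta\sim p^3/n^2$. All CMMSE estimates obey a prior-free bound if $\phi<3/2-\sqrt2\approx0.086$, and no such bound exists above this value. Algorithm 1 has excess risk $O((p/n)^2)$ per coordinate for every $\phi<1$. Its total excess risk tends to zero uniformly over priors exactly when $p=o(n^{2/3})$.

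**Example 2. *A trap under the Bernoulli-uniform prior.*** Fix $\lambda\in(0,1)$, and let $R_{ij}=-(1-\lambda)/(p-1)$ for $i\ne j$. The smallest eigenvalue is $\lambda$, the largest is at most $2$, and $\Theta=O(1/p)$. If $\lambda>1/2$, every CMMSE estimate has total excess risk $O(1/p)$ under every prior.

Now let $\lambda<1/2$. Choose $\beta>0$ with $(1-\lambda)(1-3\beta)>1/2$. Use the prior (1.3) with $p_0=1-\beta/3$, $U=L+1$ and a large $L\ge12/\beta$. Call an index $i$ *good* if $x_i=0$ and $|a_i^T\varepsilon|\le\sqrt L$. With probability tending to one as $p\to\infty$, we have $\|A^T\varepsilon\|^2\le4p$ and at most $\beta(p-1)$ indices are not good.

On this event, let $\mathcal K$ consist of the points $m\in[-U,U]^p$ with $m_i\ge L-1$ for all good $i$. For $m\in\mathcal K$ and good $i$,
$$b_i-(Jm)_i=a_i^T\varepsilon+\frac{1-\lambda}{p-1}\sum_{j\ne i}(m_j-x_j)\ge-\sqrt L+(1-\lambda)\big[(1-\beta)(L-1)-2\beta U\big]\ge(\tfrac12+c)L,$$
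where $c>0$ depends only on $\lambda$ and $\beta$. At such an input, the univariate posterior mass outside $[L,U]$ is at most $(6/\beta)e^{-L(cL-1/2)}$. The updated value is thus at least $L-1$ when $L$ is large, so every update preserves $\mathcal K$.

Started from $(L,\dots,L)$, the iteration (1.2) therefore keeps a squared error of at least $(1-\beta)(L-1)^2p$. The minimum mean square error is at most $\operatorname{tr}R^{-1}\le p+1/\lambda$. Algorithm 1 still has excess risk $O(1/p)$.

## 4 Proofs of the main theorems

We show that $\bar x$ solves the fixed point equation up to a squared residual of order $\Theta$. We then use Lemma 2.1 to show that this equation is stable. That lemma is an average statement, so we first need to make it uniform over all displacements, with an error no larger than $\Theta$.

### 4.1 A uniform deviation inequality

The proof uses the PAC-Bayesian method with Gaussian perturbations, as in [1, 15]. We subtract the first-order smoothing bias before smoothing. This is what produces fourth powers of the row norms instead of squares.

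**Lemma 4.1.** *Let $(M_i,X_i)$, $1\le i\le p$, be independent, with $M_i\ge1$, $\mathbb Ee^{M_i}\le K$, and $X_i$ being $K$-regular with respect to $M_i$. Let $W\in\mathbb R^{p\times p}$ have rows $W_i$ and operator norm at most $\Lambda$. For every $\gamma>0$,*
$$\mathbb E\sup_{v\in\mathbb R^p}\Big\{\sum_i(X_i-\mathbb EX_i)(W_iv)-\gamma\|v\|^2\Big\}\le C(K,\Lambda,\gamma)\sum_i\|W_i\|^4 .$$

*Proof.* Let $\tau>0$ and $0<\beta\le1/(4K)$ be chosen later, and put $s_i=\tau\|W_i\|^2$. Let $Q_s$ denote convolution with $\mathcal N(0,s)$, and define
$$\tilde X_i=\big(X_i-\tfrac{s_i}2X_i''\big)\mathbb 1_{s_iM_i\le1}.$$
Taylor's formula gives $|Q_sX-X-\frac s2X''|\le\frac{s^2}8\|X^{(4)}\|_\infty$ and $|Q_sX''-X''|\le\frac s2\|X^{(4)}\|_\infty$. If $s_iM_i>1$, then $|X_i|\le KM_i\le KM_i^3s_i^2$. Thus in all cases
$$\|X_i-Q_{s_i}\tilde X_i\|_\infty\le KM_i^3s_i^2. \tag{4.1}$$

Regularity also gives
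$$|\tilde X_i(t)|\le2KM_i,\qquad|\tilde X_i(t)|\le KM_i^2\big(\min\{t^2,1\}+s_i\big).$$
Put $\ell_i(t)=\min\{t^4,1\}+s_i^2$. From $\log a\le a-1$ and $e^a-1-a\le\frac12a^2e^{|a|}$, we get
$$\log\mathbb Ee^{\beta(\tilde X_i-\mathbb E\tilde X_i)(t)}\le\tfrac{\beta^2}2\,\mathbb E\big[\tilde X_i(t)^2e^{M_i/2}\big]\le C_1\beta^2\ell_i(t),$$
with $C_1=C_1(K)$. By independence, the random function
$$N(\xi)=\sum_i\big[\beta(\tilde X_i-\mathbb E\tilde X_i)-C_1\beta^2\ell_i\big](W_i\xi)$$
satisfies $\mathbb Ee^{N(\xi)}\le1$ for each fixed $\xi$.

Let $\nu_v=\mathcal N(v,\tau I)$. The Donsker–Varadhan inequality gives, simultaneously for all $v$,
$$\int N\,d\nu_v-\frac{\|v\|^2}{2\tau}\le\log\int e^N d\nu_0 .$$
The right side has expectation at most $0$, by Jensen's inequality and Fubini's theorem. Under $\nu_v$ we have $W_i\xi\sim\mathcal N(W_iv,s_i)$. Moreover, $Q_{s_i}\ell_i(t)\le8t^2+25s_i^2$. Hence
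$$\mathbb E\sup_v\Big\{\sum_iQ_{s_i}(\tilde X_i-\mathbb E\tilde X_i)(W_iv)-\Big(8C_1\Lambda^2\beta+\frac1{2\beta\tau}\Big)\|v\|^2\Big\}\le25C_1\beta\sum_is_i^2 .$$
Choose $\beta$ and then $\tau$ so that the coefficient of $\|v\|^2$ is at most $\gamma$. The lemma follows from (4.1), since $\mathbb EM_i^3\le6K$. □

### 4.2 The MMSE estimator as an approximate fixed point

Assume $\lambda>0$. From now on, $c$ and $C$ may depend on $\lambda$, $\Lambda$ and $\alpha$. Note that $\|J\|\le\Lambda$ and $\rho_i=(J^2)_{ii}\le\Lambda^2$.

The vector $w=R^{-1/2}A^T\varepsilon$ is standard Gaussian. We use three noisy versions of $x$:
$$y=x+w,\qquad Y=b-Jx=x+R^{1/2}w,\qquad x^{\rm LS}=x+R^{-1/2}w .$$
The coordinates of $y$ are independent, and $Y_i$ has the same law as $y_i$. Since $x-x^{\rm LS}$ is Gaussian, no moment assumption on the priors is needed below. Define
$$\bar u=b-J\bar x=\mathbb E(Y\mid z),\qquad\tilde x=S(\bar u),\qquad\eta=\bar x-\tilde x,$$
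$$\zeta=Y-\bar u,\qquad h=\bar u-y,\qquad h'=x^{\rm LS}-\bar u .$$
The vector $\eta$ is the residual of $\bar x$ in the fixed point equation.

**Lemma 4.2.** *For $1\le q<\infty$, the $L^q$ norms of $\zeta_i,h_i,h_i'$ are at most $C_q\sqrt{\rho_i}$. Moreover, $\mathbb E\eta_i^2\le C\rho_i^2$.*

*Proof.* The variable $Y_i-x_i^{\rm LS}$ is centered Gaussian with variance $(JR^{-1}J)_{ii}\le\rho_i/\lambda$. The variable $Y_i-y_i$ is centered Gaussian with variance $((R^{1/2}-I)^2)_{ii}\le\rho_i$. The first claim follows from
$$h'=\mathbb E(x^{\rm LS}-Y\mid z),\qquad\zeta=Y-x^{\rm LS}+h',\qquad h=Y-y-\zeta .$$

Given $z$ and $(x_j)_{j\ne i}$, the law of $x_i$ is $q_{i,Y_i}$. This yields Callen's identity [3], $\bar x_i=\mathbb E(S_i(Y_i)\mid z)$, which we expand to second order as in [11]. Since $\mathbb E(\zeta_i\mid z)=0$,
$$\eta_i=\mathbb E\big[S_i(Y_i)-S_i(\bar u_i)-S_i'(\bar u_i)\zeta_i\ \big|\ z\big]. \tag{4.2}$$
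By (2.2) with base point $Y_i$, the absolute value of the integrand is at most $C(M_i(Y_i)+\zeta_i^2)^{3/2}\zeta_i^2$. The Jensen and Cauchy–Schwarz inequalities, together with (2.1), give $\mathbb E\eta_i^2\le C\rho_i^2$. □

### 4.3 The upper bounds

Set $\kappa=1$ for Theorem 3.1 and $\kappa=1/2$ for Theorem 3.2. In either case the hypothesis on $\lambda$ says that $2\kappa(1-\lambda)<1$. Choose $\alpha\in(0,1/2]$ such that
$$g:=1-2\kappa(1-\lambda)(1+8\alpha)>0 .$$
Let $K$ be large enough for (2.1) and Propositions 2.1 and 2.2, and put
$$c_0=\frac{\kappa g}{16K\Lambda},\qquad\gamma=\frac{c_0}{16},\qquad r=\frac{c_0}{16(K+1)\Lambda^2}.$$

Write $J=J_+-J_-$ for the decomposition into positive and negative spectral parts, and let $|J|=J_++J_-$. Then $\|J_-\|\le1-\lambda$. Since $J_-^2\preceq J^2$, the $i$-th rows of $J_-$ and $J$ have squared norms at most $\rho_i$.

Let $M_i=M_i(y_i)$, and let $X_i^1,X_i^2,X_i^3$ be the majorants determined by $y_i$. These objects are independent across $i$. Apply Lemma 4.1 to $X_i^1$ with $W=J_-$, and to $X_i^2$ and $X_i^3$ with $W=-J$. The three suprema are nonnegative, as $v=0$ shows. By Lemma 4.2, $\mathbb E[M_i(h_i^4+h_i'^4)]\le C\rho_i^2$. Using (2.4), (2.5) and $\bar u=y+h$, we obtain a random variable $Z$ such that
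$$\mathbb EZ\le C\Theta,\qquad\|\eta\|^2\le Z,\qquad K_r\sum_iM_i(h_i^4+h_i'^4)\le Z,$$
and, simultaneously for all $v\in\mathbb R^p$,
$$\sum_iG_i\big(\bar u_i,(J_-v)_i\big)\le(\tfrac12+4\alpha)\|J_-v\|^2+\gamma\|v\|^2+Z, \tag{4.3}$$
$$\|S(\bar u-Jv)-S(\bar u)\|^2\le2K\|Jv\|^2+\gamma\|v\|^2+Z, \tag{4.4}$$
$$\sum_iX_i^3\big(-(Jv)_i\big)\le Kr\|Jv\|^2+\gamma\|v\|^2+Z. \tag{4.5}$$

The rest of the argument is deterministic. For a point $m=S(u)$, write
$$d=m-\tilde x,\qquad v=m-\bar x=d-\eta,\qquad B(m)=\sum_i\big[\Phi_i^*(m_i)-\Phi_i^*(\tilde x_i)-\bar u_id_i\big].$$
The definition of the conjugate gives
$$B(m)=\max_{t\in\mathbb R^p}\Big\{t^Td-\sum_iG_i(\bar u_i,t_i)\Big\},\quad\text{attained at }t=u-\bar u. \tag{4.6}$$
Up to a constant, $H(m)=\sum_i\Phi_i^*(m_i)+\frac12m^TJm-b^Tm$. Therefore
$$H(m)-H(\tilde x)=B(m)+\tfrac12d^TJd-d^TJ\eta. \tag{4.7}$$

**Lemma 4.3.** *Suppose that $m=S(u)$ satisfies*
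$$\|d\|^2\le\|S(\bar u-Jv)-S(\bar u)\|^2+Z. \tag{4.8}$$
*Then $B(m)+\kappa\,d^TJd\ge c_0\|d\|^2-CZ$.*

*Proof.* By (4.4), (4.8) and $\|\eta\|^2\le Z$, we have $\|d\|^2\le4K\|Jd\|^2+2\gamma\|d\|^2+CZ$. Since $\gamma\le1/4$ and $J^2\preceq\Lambda|J|$,
$$\|d\|^2\le8K\Lambda\,d^T|J|d+CZ. \tag{4.9}$$
Take $t=2\kappa J_-d$ in (4.6), and apply (4.3) to the vector $2\kappa d$. Using $\|J_-d\|^2\le(1-\lambda)d^TJ_-d$, we get
$$B(m)\ge\big[2\kappa-2\kappa^2(1+8\alpha)(1-\lambda)\big]d^TJ_-d-4\gamma\|d\|^2-Z .$$
Adding $\kappa\,d^TJd$ yields
$$B(m)+\kappa\,d^TJd\ge\kappa g\,d^T|J|d-4\gamma\|d\|^2-Z .$$
By (4.9), the right side is at least $(2c_0-4\gamma)\|d\|^2-CZ$. □

Every $m\in\mathcal F(z)$ satisfies (4.8), because $m=S(b-Jm)=S(\bar u-Jv)$.

*Proof of the upper bound in Theorem 3.1.* Here $\kappa=1$. Let $m\in\mathcal F(z)$. The maximum in (4.6) is attained at $t=-Jv$, and $G_i\ge0$. Hence
$$B(m)\le-d^TJv=-d^TJd+d^TJ\eta. \tag{4.10}$$
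Lemma 4.3 gives $c_0\|d\|^2\le\Lambda\|d\|\|\eta\|+CZ$. Thus $\|d\|^2\le CZ$, and so $\|m-\bar x\|^2\le CZ$. □

*Proof of the upper bound in Theorem 3.2.* Here $\kappa=1/2$. First let $d$ and $v$ refer to a clipped fixed point $m^0$. Then $m^0=S(\bar u+t^c)$, where $t=-Jv$ and $t_i^c$ is the projection of $t_i$ onto $[h_i'-r,h_i'+r]$. Summing (2.7) shows that (4.8) holds. Summing (2.8) and using (4.5) and (4.6) gives
$$B(m^0)\le-\tfrac12d^TJv+\big[(K+1)r\Lambda^2+\gamma\big]\|v\|^2+2Z=-\tfrac12d^TJv+\tfrac{c_0}8\|v\|^2+2Z .$$
Substituting $v=d-\eta$ and using Young's inequality, we obtain
$$B(m^0)+\tfrac12d^TJd\le\tfrac{c_0}2\|d\|^2+CZ .$$
Lemma 4.3 implies $\|d\|^2\le CZ$. The last display and (4.7) then give $H(m^0)-H(\tilde x)\le CZ$.

Now let $m$ satisfy (3.3), and let $d$ refer to $m$. By Lemma 4.3 and (4.7),
$$c_0\|d\|^2-CZ\le H(m)-H(\tilde x)+d^TJ\eta\le CZ+\Lambda\|d\|\|\eta\| .$$
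Hence $\|d\|^2\le CZ$ and $\|m-\bar x\|^2\le CZ$. □

*Proof of Corollary 3.1.* A direct computation gives $B(m)=\sum_i{\rm KL}(q_{i,u_i}\|q_{i,\bar u_i})$. In both theorems, (4.10) shows that $B(m)\le\Lambda\|d\|\|v\|\le CZ$. By Pinsker's inequality,
$$\sum_id_{\rm TV}(q_{i,u_i},q_{i,\bar u_i})^2\le CZ .$$
For a Borel set $D$, we have $\pi_i(D)=\mathbb E(q_{i,Y_i}(D)\mid z)$ and
$$|\partial_u^2q_{i,u}(D)|=\Big|\int_D\big[(s-S_i(u))^2-S_i'(u)\big]q_{i,u}(ds)\Big|\le S_i'(u).$$
Expanding as in (4.2) gives $d_{\rm TV}(\pi_i,q_{i,\bar u_i})\le C\,\mathbb E[(M_i(Y_i)+\zeta_i^2)\zeta_i^2\mid z]$. The mean square of the right side is at most $C\rho_i^2$. □

### 4.4 The lower bounds

*Proof of Theorem 3.3.* Constants may now depend on $\mu$. In both cases $S_i'$ is bounded, as we verify below. For $m\in\mathcal F(z)$ we have $\eta=\bar x-m+S(b-Jm)-S(b-J\bar x)$, so
$$\|\eta\|\le(1+\Lambda\sup S_1')\,\|m-\bar x\| .$$
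It is therefore enough to prove $\mathbb E|\eta_i|\ge c\rho_i$.

Let $x'=x+\Lambda^{-1/2}w$. The statistic $x^{\rm LS}$ is sufficient for $x$. Since $R^{-1}\succeq\Lambda^{-1}I$, it can be generated from $x'$ by adding independent Gaussian noise. Thus
$$\mathbb E\zeta_i^2=\mathbb E\operatorname{Var}\big((Jx)_i\mid z\big)\ge\mathbb E\operatorname{Var}\big((Jx)_i\mid x'\big)=\rho_i\,\mathbb E\operatorname{Var}(x_1\mid x_1')\ge c\rho_i .$$
Also $\mathbb E\zeta_i^4\le C\rho_i^2$ by Lemma 4.2. By the Cauchy–Schwarz inequality there is $\omega>0$ such that
$$\mathbb E[\zeta_i^2\mathbb 1_\Omega]\ge c\rho_i\quad\text{for every event $\Omega$ with }\mathbb P(\Omega)\ge1-\omega. \tag{4.11}$$

*Case 1.* Here $S_i(u)=u-1+\nu(1-u)$, where $\nu$ is the hazard rate of the standard normal law. Sampford [19] proved that $0<\nu'<1$ and $\nu''>0$ on $\mathbb R$. Hence $0<S_i'<1$ and $S_i''>0$, and the integrand in (4.2) is nonnegative. Since $\mathbb E|\bar u_i|\le\mathbb E|Y_i|\le2$, the event $\Omega=\{|Y_i|\le T,\ |\bar u_i|\le T\}$ with $T=4/\omega$ has probability at least $1-\omega$. By (4.11),
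$$\mathbb E\eta_i\ge\tfrac12\min_{[-T,T]}S_i''\cdot\mathbb E[\zeta_i^2\mathbb 1_\Omega]\ge c\rho_i .$$

*Case 2.* The functions $S_i',S_i'',S_i'''$ are bounded, being cumulants of measures on a fixed compact set. Expand (4.2) to third order. Since $S_i''(\bar u_i)$ is determined by $z$,
$$\mathbb E|\eta_i|\ge\tfrac12\mathbb E\big[|S_i''(\bar u_i)|\zeta_i^2\big]-C\rho_i^{3/2}\ge\tfrac12\mathbb E\big[|S_i''(Y_i)|\zeta_i^2\big]-C\rho_i^{3/2}.$$
The function $S_i$ is analytic, bounded and nonconstant, so the zeros of $S_i''$ are isolated. The law of $Y_i$ is absolutely continuous and depends only on $\mu$. Hence $|S_i''(Y_i)|\ge c$ with probability at least $1-\omega$. By (4.11), $\mathbb E|\eta_i|\ge c\rho_i-C\rho_i^{3/2}$, which suffices when $\rho_i\le c'$. □

Case 1 also proves the lower bound in Theorem 3.1.

### 4.5 The unbounded cases

Both remaining claims use the priors $\mu_i=\frac12(\delta_0+\delta_{te_i})$, where $e=(e_1,\dots,e_p)$ is a unit vector and $t\to\infty$.

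*The case $0<\lambda\le1/2$.* Take $e$ with $Re=\lambda e$. Consider the event that $x=0$ and $\operatorname{sign}(e_i)b_i\ge1$ whenever $e_i\ne0$. Its probability is positive and does not depend on $t$.

On this event, let $\|m-te\|\le1/(2\Lambda)$. The input $u=b-Jm=b+(1-\lambda)te-J(m-te)$ satisfies
$$\operatorname{sign}(e_i)u_i\ge\tfrac12t|e_i|+\tfrac12\qquad(e_i\ne0).$$
It follows that, for every $i$,
$$|S_i(u_i)-te_i|=\frac{t|e_i|}{1+\exp\big(te_i(u_i-te_i/2)\big)}\le t|e_i|\exp(-t|e_i|/2).$$
For large $t$, the map $m\mapsto S(b-Jm)$ thus sends this ball into itself. By Brouwer's theorem the ball contains a CMMSE estimate. Hence $\mathbb E\sup_{m\in\mathcal F(z)}\|m-x\|^2\to\infty$, while $\mathbb E\|\bar x-x\|^2\le\operatorname{tr}R^{-1}$. So $\mathcal E(A)=\infty$.

*The case $\lambda=0$.* Take $e\in\ker A$ with minimal support. Consider the event $\{x=0,\ \|z\|\le1\}$, whose probability is again positive and independent of $t$. By minimality, the only atoms of the product prior in $\ker A$ are $0$ and $te$. They have equal posterior weight, and every other atom has weight $O(\exp(-ct^2))$ for some $c=c(A)>0$. Thus $\bar x-te/2\to0$ uniformly on this event.

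Since $\varphi_i(0)=-\inf\Phi_i\le\log2$, a global minimizer $m$ satisfies $H(m)\le H(0)\le\frac12+p\log2$. By (3.2), each $m_i$ lies within a bounded distance of $\{0,te_i\}$. Therefore $\|m-\bar x\|\to\infty$ uniformly on this event, for every choice of minimizer. This proves the last claim of Theorem 3.2 and completes the proof of Theorem 3.1. □

## 5 Conclusion

The exactness of coordinatewise MMSE estimation for orthogonal columns is stable uniformly over all independent priors. When $\lambda_{\min}(R)>1/2$, every fixed point has excess risk at most of order $\sum_i\rho_i^2$, and neither the threshold nor the order can be improved. For the other designs of full column rank, the same order is attained after a clipped warm start.

The results assume a correctly specified prior. They concern fixed points and give no iteration count. For $p>n$, a guarantee for the variational model must use properties of the prior, such as sparsity, and that case is not treated here.
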